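# Constraint Sampling and the Efficient Frontier: A Sharp Asymptotic Risk Factor of $e^2$ for a Linear Constraint with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

We consider a convex program in which a probabilistic constraint is replaced by $N$ sampled constraints, and ask how far its solution lies from the cost–risk efficient frontier. The random constraint is a single linear inequality whose data depend affinely on a $d$-dimensional log-concave vector. The cost and the deterministic constraints need only be closed and convex. We prove that, with probability $1-\beta$, if the risk of the minimum-norm solution is below $1/5$, then it is at most $e^2+\eta$ times the least risk of any cheaper decision, plus $C_\eta\log^{10}(2dN/\beta)/N$. The constant $e^2$ cannot be lowered, and without log-concavity no constant suffices. For a multiperiod model with one such inequality per period, we prove the corresponding statement for the vector of conditional risks under any stratified sample allocation.

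Key words: programming, stochastic: probabilistic constraints; programming: multiple criteria; scenario approach; log-concave distributions

---

## 1. Introduction

Constraint sampling is a standard way to trade cost against the probability of a bad event. One draws observations of the random data and finds the cheapest decision that avoids the bad event at all of them. The risk of this decision is well understood. Much less is known about whether another decision could achieve a far smaller risk for the same money.

Rengarajan, Dimitrov and Morton (2013) put this question at the center of their study of systems with random-time disruptions. They judge a sampling scheme by plotting the cost and *posterior* risk of its solutions against the true efficient frontier. Their theorems bound the risk, while their evidence on proximity to the frontier is computational.

General results leave a wide gap. With $n$ variables and $N$ observations, the risk can be about $n/N$, but the cost is only guaranteed to beat the frontier cost at a risk of order $1/N$. We show that for a linear constraint with log-concave data, the true loss is a factor of $e^2$, apart from an additive term that is polylogarithmic divided by $N$. The following example is of the type we cover.

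> **Example 1.** A utility contracts reserve capacity from many suppliers in each period, subject to convex costs and to budget and ramping constraints that link the periods. A disruption creates excess demand and leaves only a random fraction of each supplier's capacity available. The bad event is that the available reserve falls short of the excess demand. Given the period of the disruption, the demand and the fractions are jointly log-concave, for instance correlated normal variables truncated to a box.

### 1.1. Related Work

Calafiore and Campi (2005) bound the expected risk of a sampled solution by $n/(N+1)$, and Campi and Garatti (2008) give the sharp tail bound. Rengarajan et al. (2013) and Schildbach et al. (2013) sample blocks of constraints separately and replace $n$ by the dimension of each block. Garatti and Campi (2022) show, under nondegeneracy, that the risk is close to the fraction of observations that are support constraints.

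A decision with risk $\epsilon$ satisfies all sampled constraints with probability $(1-\epsilon)^N$. This fact underlies the comparisons of optimal values in Nemirovski and Shapiro (2006) and Calafiore (2010). For a single sampled program it is useful only when $\epsilon$ is of order $1/N$. Luedtke and Ahmed (2008) and Campi and Garatti (2011) get closer to the frontier by discarding an optimal subset of observations, which is a combinatorial problem. Mohajerin Esfahani et al. (2015) bound differences in cost under regularity conditions. Blanchet et al. (2024) compare sampled and optimal values for a class of linear programs as the risk tends to zero. They keep the dimension fixed and raise growing dimension as a question. A geometric form of the gap appears in Hayakawa et al. (2023): the number of random points needed to enclose a given point is determined by its halfspace depth up to a factor of the order of the dimension. We know of no earlier comparison between posterior risk and the frontier that has a dimension-free factor and holds for general convex costs.

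Our proofs use the Poincaré inequality of Klartag (2023) and the stochastic localization of Eldan (2013). We do not need the dimension-free inequality of Bizeul et al. (2026). Our Gaussian comparison follows Eldan and Lehec (2014), and a related comparison is applied to matrices with log-concave rows in arXiv:2612.43060. Our feasibility lemma is an analog of results that Gordon (1988) proves for Gaussian data. We regard these lemmas as tools, and credit other borrowed ideas where they are used.

### 1.2. Main Contributions

Our positive results assume one linear inequality per period, log-concave magnitudes, and conditional risks of the sampled solution below $1/5$.

1. For one period, we show that the sampled solution is within a factor $e^2+\eta$ in risk of every cheaper decision, up to an additive polylogarithmic term divided by $N$. The number of decision variables plays no role.

2. For several periods and any stratified allocation, we show that a cheaper plan cannot improve all the conditional risks by more than this factor, again up to additive terms.

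3. We show that $e^2$ is the best possible constant, and that the result fails without log-concavity.

Section 2 formulates the model, and Section 3 states the results. Section 4 gives the two propositions on which they rest, and Section 5 concludes. Proofs are in the supplement.

## 2. A Model with Log-Concave Disruptions

### 2.1. Formulation and Assumptions

We use the single-disruption model of Rengarajan et al. (2013). A *plan* is a vector $x=(x_1,\ldots,x_T)$ with $x_t\in D_t$ for all $t$ and $\sum_t g_t(x_t)\le b$. Its cost is $h(x)=\sum_t h_t(x_t)$. The sets $D_t$ are closed and convex, and the functions $h_t$ and $g_t$ are convex and lower semicontinuous.

The disruption falls in period $t$ with probability $p_t$, and then has magnitude $\tilde\delta_t$. The *conditional risk* in period $t$ is
$$V_t(x)=\mathbb P\big(f_t(x_t,\tilde\delta_t)>0\big),$$
and the overall risk is $\sum_t p_tV_t(x)$.

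**Assumption 1.** Each $f_t$ is real valued, affine in $x_t$ for fixed $\delta_t$, and affine in $\delta_t$ for fixed $x_t$. Each $\tilde\delta_t$ is a log-concave random vector of dimension at most $d$.

We assume no symmetry, smoothness or independence of components. For $\epsilon=(\epsilon_1,\ldots,\epsilon_T)$, let
$$z^*(\epsilon)=\inf\{h(x)\mid x\text{ is a plan},\ V_t(x)\le\epsilon_t,\ t=1,\ldots,T\}.$$
When $T=1$, this is a general convex program with one linear probabilistic constraint. In that case we drop the index $t$ and describe the frontier by
$$\epsilon^*(z)=\inf\{V(x)\mid x\text{ is a plan},\ h(x)<z\}.$$
An infimum over the empty set is $+\infty$.

### 2.2. The Sampled Program

Let $N_1,\ldots,N_T$ be positive integers with sum $M$. Draw independent observations $\tilde\delta_t^j$ of the magnitudes and form
$$\mathcal{RP}^{\mathbf N}:\qquad \tilde z=\min\big\{h(x)\mid x\text{ is a plan},\ f_t(x_t,\tilde\delta_t^j)\le0,\ t=1,\ldots,T,\ j=1,\ldots,N_t\big\}.$$
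Let $\tilde x$ be the optimal solution of least two-norm. Statements about $\tilde x$ are understood to apply on the event that an optimal solution exists.

## 3. Proximity to the Efficient Frontier

### 3.1. A Dimension-Free Factor

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Suppose Assumption 1 holds. Fix $\beta\in(0,1)$ and $\epsilon\in[0,1]^T$, and let $L=C_\eta\log^{10}(2dM/\beta)$. With probability at least $1-\beta$, if*
$$(e^2+\eta)\,\epsilon_t+\frac{L}{N_t}<V_t(\tilde x)<\frac15,\qquad t=1,\ldots,T,\tag{1}$$
*then $\tilde z\le z^*(\epsilon)$.*

Thus a sampled solution that takes substantial risk is rewarded by a correspondingly low cost. The next result allows the competing plan to be chosen after the sample is seen.

**Corollary 2.** *Suppose Assumption 1 holds, and let $L$ be as in Theorem 1, with $C_\eta$ enlarged. With probability at least $1-\beta$, if $V_t(\tilde x)<1/5$ for all $t$, then every plan $x$ with $h(x)<\tilde z$ has a period $t$ in which*
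$$V_t(\tilde x)\le(e^2+\eta)V_t(x)+\frac{T^{10}L}{N_t}.$$
*In particular, for $T=1$, with probability at least $1-\beta$,*
$$V(\tilde x)<\frac15\quad\Longrightarrow\quad V(\tilde x)\le(e^2+\eta)\,\epsilon^*(\tilde z)+\frac LN.\tag{2}$$

The additive term in (2) is of lower order once $NV(\tilde x)$ is large compared with $L$. Since $NV(\tilde x)$ is roughly the number of support constraints, this is the regime in which the classical comparison is weakest.

### 3.2. Sharpness and Limitations

**Theorem 3.** *For every $v\in(0,1/5)$ there are instances satisfying Assumption 1, with $T=1$ and $d=N^2+1$, such that as $N\to\infty$,*
$$V(\tilde x)=v+o(1)\quad\text{and}\quad\epsilon^*(\tilde z)\le e^{-2}v+o(1)$$
*in probability. Hence no constant smaller than $e^2$ can replace $e^2+\eta$ in (2).*

> **Example 2.** Let $p_t=1/T$, $D_t=[0,1]$ and $f_t=\delta_t-x_t$, with $\tilde\delta_t$ uniform on $[0,1]$. Let $h(x)=x_1+T^{-3}\sum_{t>1}x_t$. Draw $T^2$ observations, either naively or with $T$ in each period. The solution sets $x_t$ to the largest observation in period $t$, so its overall risk is of order $1/T$. Lowering $x_1$ by $T^{-2}$ and raising the other components to one gives a cheaper plan whose overall risk is $O(T^{-2})$ in probability.

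Under naive sampling, Example 2 is a problem with one linear constraint whose data include the indicator vector of the time of disruption. These data are not log-concave, and (2) fails for every constant factor.

Under stratified sampling, the example shows why Theorem 1 concerns the vector of conditional risks. An allocation that ignores costs can divide risk badly among the periods. We make no claim that a given allocation is near the frontier for the overall risk when $T>1$.

## 4. Stability and Local Improvement

We first explain the constant informally. In high dimension, the multiplier of a sampled constraint should be nearly proportional to the violation that would occur if the constraint were left out. This is the cavity heuristic; see Mézard (1989). A cheaper plan must then fail at the mean of the bad observations, weighted by their violations. For log-concave data, every halfspace containing that weighted mean carries at least a fraction $e^{-2}$ of the bad event. Our proof avoids multipliers, and leaves out a small fixed fraction of the sample at a time.

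### 4.1. Notation for One Period

Fix a period with $N$ observations. We may assume that its magnitude is not deterministic, since otherwise (1) cannot hold. The magnitude is then an affine image of an isotropic log-concave vector $X$ of dimension at most $d$. With $\xi=(X,1)$,
$$f_t(x_t,\tilde\delta_t)=\langle\xi,a(x)\rangle,$$
where $a(\cdot)$ is affine. The law $\mu$ of $\xi$ satisfies $\mathbb E\xi\xi^\top=I$. For a coefficient vector $a$, write
$$r_a=\langle\xi,a\rangle,\qquad B(a)=\{r_a>0\},\qquad V(a)=\mu(B(a)).$$
We say that $a$ *satisfies* an observation $\xi_j$ if $\langle\xi_j,a\rangle\le0$.

Throughout, $C$ and $c$ are positive absolute constants, and $\gamma\le1/100$ is a small constant depending only on $\eta$. The parameter $\Lambda\ge\log(2dN)$ is assumed to be sufficiently large in terms of $\eta$. A quantity is *negligible* if it is at most $\exp(-c_\eta\Lambda^{3/2})$, where $c_\eta>0$ depends only on $\eta$. This property survives square roots and multiplication by $e^{C\Lambda}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability.

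### 4.2. Two Propositions

The first proposition says that removing a small fraction of the sample barely changes the bad event.

**Proposition 4.** *There is $\iota=\iota(\gamma)\in(0,1/4]$ with the following property. Minimize a closed, strongly convex, extended-valued function $h$ subject to $a(x)$ satisfying $N$ independent observations. Fix a set $J$ of at most $\iota N$ indices. Let $a$ and $a'$ be the coefficient vectors of the solutions with and without the constraints in $J$. Then w.h.p., if the full program is feasible and $\Lambda^{10}/N\le V(a)\le1/5$,*
$$V(a')\le\tfrac14\qquad\text{and}\qquad\mu\big(B(a)\triangle B(a')\big)\le7\gamma V(a').$$

The second says that, near a fixed bad event, a competitor with sufficiently low risk can be mixed in.

**Proposition 5.** *Let $\Lambda^{10}/N\le V(a_0)\le1/4$ and $V(a^*)\le V(a_0)/(e^2+\eta/2)$. Let $(F_z)_{z\in\mathbb R}$ be an increasing family of convex cones. Draw $m$ independent observations, where $\iota N/4\le m\le N$. Then w.h.p. the following holds for all $z$. If some $a\in F_z$ with $\mu(B(a)\triangle B(a_0))\le7\gamma V(a_0)$ satisfies the observations, then so does $\hat a+\theta a^*$ for some $\hat a\in F_z$ and $\theta>0$.*

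## 5. Conclusion

For a linear constraint with log-concave data, and at risk levels below $1/5$, constraint sampling is asymptotically within a factor $e^2$ of the efficient frontier, whatever the convex cost and side constraints. The factor is exact. We have not optimized the additive term, whose constants are too large for numerical use. Its correct order remains open, as does the design of allocations that divide risk well among periods.

## References

Bizeul, P., B. Klartag, J. Lehec. 2026. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Blanchet, J., J. Jorritsma, B. Zwart. 2024. Optimization under rare events: Scaling laws for linear chance-constrained programs. arXiv:2407.11825.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press, Oxford.

Calafiore, G. 2010. Random convex programs. *SIAM J. on Optim.* **20** 3427–3464.

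Calafiore, G., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Math. Programming* **102** 25–46.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. on Optim.* **19** 1211–1230.

Campi, M. C., S. Garatti. 2011. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *J. Optim. Theory Appl.* **148** 257–280.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

Eldan, R. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28** 1548–1596.

Eldan, R., J. Lehec. 2014. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*. Springer, Cham, 107–122.

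Garatti, S., M. C. Campi. 2022. Risk and complexity in scenario optimization. *Math. Programming* **191** 243–279.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*. Springer, Berlin, 84–106.

Hayakawa, S., T. Lyons, H. Oberhauser. 2023. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185** 705–746.

Klartag, B. 2023. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

Luedtke, J., S. Ahmed. 2008. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. on Optim.* **19** 674–699.

Mézard, M. 1989. The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* **22** 2181–2190.

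Mohajerin Esfahani, P., T. Sutter, J. Lygeros. 2015. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. on Automatic Control* **60** 46–58.

Nemirovski, A., A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM J. on Optim.* **17** 969–996.

*A quantitative reverse Hargé inequality and applications in convex geometry.* Preprint, arXiv:2612.43060.

Rengarajan, T., N. Dimitrov, D. P. Morton. 2013. Convex approximations of a probabilistic bicriteria model with disruptions. *INFORMS J. on Computing* **25** 147–160.

Schildbach, G., L. Fagiano, M. Morari. 2013. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. on Optim.* **23** 2479–2501.

---

# Supplement

We use the notation of Section 4.1. The letter $G$ denotes a standard Gaussian vector, and $w(U)=\mathbb E\sup_{a\in U}\langle G,a\rangle$ is the Gaussian width of $U$. The small constants are chosen in the order $\gamma,\rho,\zeta,\chi,\iota$, and then $\Lambda$ is taken large.

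## Standard Facts

**(F1)** The following can be found in Lovász and Vempala (2007, Section 5). Log-concavity is preserved by affine maps, independent sums, and conditioning on convex sets. A real log-concave variable $Y$ with standard deviation $\sigma>0$ has a log-concave survival function and a density bounded by $1/\sigma$. It satisfies
$$\mathbb P(Y\ge\mathbb EY)\ge1/e,\qquad\mathbb P(|Y|>t\|Y\|_2)\le2e^{-ct},$$
and $\mathbb EY^2\le2(\mathbb EY)^2$ if $Y\ge0$. An isotropic log-concave density in the plane is at least $c$ on the disk of radius $1/9$ about the origin.

The density bound and Chebyshev's inequality give
$$\mathbb P(|Y|\le u)\ge q\quad\Longrightarrow\quad\|Y\|_2\le Cuq^{-3/2}.\tag{3}$$
Consequently, under two log-concave laws within total variation $1/2$ of each other, the $L^2$ norms of a linear form agree up to a factor $C$.

**(F2)** By Klartag (2023, Theorem 1.2), a log-concave vector $Z$ in $\mathbb R^k$ satisfies
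$$\operatorname{Var}f(Z)\le C\log(k+1)\,\|\operatorname{Cov}Z\|\;\mathbb E|\nabla f(Z)|^2.$$
A Poincaré inequality implies exponential concentration. Thus, if $k\le d+1$, $\operatorname{Cov}Z\preceq2I$ and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le C\Lambda$, and $|f(Z)-\mathbb Ef(Z)|\le\Lambda^2$ w.h.p.

**(F3)** Let the events $\mathcal A_z$ and $\mathcal B_z$ increase with $z$. Suppose that for each $z$, either $\mathbb P(\mathcal A_z)\le p$ or $\mathbb P(\mathcal B_z)\ge1-p$. Then, with probability at least $1-2p$, $\mathcal A_z$ implies $\mathcal B_z$ for all $z$. To see this, take the monotone union of $\mathcal A_z$ over the values $z$ of the first kind, and the monotone intersection of $\mathcal B_z$ over the rest.

We also use Gaussian concentration, symmetrization, contraction, the bounded differences inequality and Sudakov's inequality; see Boucheron et al. (2013). The last says that $U$ is covered by $\exp(Cw(U)^2/\rho^2)$ balls of radius $\rho$ centered in $U$.

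## Proofs of Technical Lemmas

**Lemma 6.** *Let $S$ be the second moment matrix of $\xi$ conditioned on an event of probability at least $1/N$. Then $S\preceq(1+\gamma)I+S'$, where $S'\succeq0$ and $\operatorname{tr}S'\le\Lambda^5$. Also, $S$ has at most $\Lambda^5$ eigenvalues below $1/2$.*

*Proof.* Let $P$ be an orthogonal projection of rank $k$. Then $\mathbb E|P\xi|^2=k$ and $\mathbb E|P\xi|^4\le Ck^2$. By (F2), $\big||P\xi|-\sqrt k\big|\le2\Lambda^2$ w.h.p. By Cauchy–Schwarz, the exceptional set contributes negligibly to the conditional second moment. Hence
$$|\operatorname{tr}(PS)-k|\le\gamma k+C\Lambda^4/\gamma.$$
Apply this to the spectral projections of $S$ above $1+\gamma$ and below $1/2$. $\square$

Let $\theta_s=sX+W'_s$, where $W'$ is an independent Brownian motion. The law of $X$ given $\theta_s$ is log-concave. Denote its expectation by $\mathbb E_s$, its mean by $m_s$ and its covariance by $A_s$. The standard equations of stochastic localization state that, for a Brownian motion $W$,
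$$d\theta_s=dW_s+m_s\,ds,\qquad dm_s=A_s\,dW_s,\qquad dA_s=\sum_jH_{j}\,dW_{j,s}-A_s^2\,ds,$$
where $H_j=\mathbb E_s[Z_jZZ^\top]$ and $Z=X-m_s$. The next lemma is a two-sided form of the usual short-time estimate; compare Klartag (2023, Section 3).

**Lemma 7.** *W.h.p., $\|A_s-I\|\le\gamma$ for all $s\le\Lambda^{-3}$.*

*Proof.* Stop the process when $\|A_s-I\|$ reaches $\gamma$. For a unit vector $u$, let $D=\mathbb E_s[\langle Z,u\rangle ZZ^\top]$. Before stopping, (F2) gives
$$\|D\|_{HS}^2=\mathbb E_s[\langle Z,u\rangle Z^\top DZ]\le\sqrt{2\operatorname{Var}_s(Z^\top DZ)}\le C\sqrt\Lambda\,\|D\|_{HS}.$$
Since $\sum_j|H_ju|^2=\|D\|_{HS}^2$, we obtain $\sum_jH_j^2\preceq C\Lambda I$.

Let $K_s$ be the stopped martingale part of $A_s-I$. The second derivative of $\operatorname{tr}\exp$ at $K$ in direction $H$ is at most $\operatorname{tr}(e^KH^2)$. By Itô's formula, $e^{-C\lambda^2\Lambda s}\operatorname{tr}e^{\lambda K_s}$ is therefore a supermartingale for every real $\lambda$. Optimizing $\lambda$ shows that $\|K_s\|$ reaches $\gamma/2$ by time $\Lambda^{-3}$ with probability at most $2d\exp(-c\gamma^2\Lambda^2)$. The drift contributes at most $4\Lambda^{-3}$. $\square$

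**Lemma 8.** *Let $Z_1,\ldots,Z_k$ be i.i.d. centered log-concave vectors of dimension at most $d+1$ with covariance $\Sigma$, where $\Lambda^4\le k\le N$. If $f$ is convex and $f\circ\Sigma^{1/2}$ is $e^{C\Lambda}$-Lipschitz, then*
$$\mathbb Ef\Big(\sum_iZ_i\Big)\le\mathbb Ef\big(\sqrt{(1+3\gamma)k}\;\Sigma^{1/2}G\big)+1.$$

*Proof.* We may assume that the $Z_i$ are copies of an isotropic $X$. With $s=\Lambda^{-3}$, the vector $X+\Lambda^{3/2}G$ has the law of
$$\frac{\theta_s}s=\frac1s\int_0^s\big(I+(s-u)A_u\big)\,dW_u.$$
Replace $A_u$ by zero whenever $\|A_u\|>1+\gamma$. By Lemma 7 and Cauchy–Schwarz, this changes the expected value of $f$ negligibly.

The new integral has quadratic variation $Q\preceq\sigma^2I$, where $\sigma^2=\Lambda^3+1+2\gamma$. Add to it $(\sigma^2I-Q)^{1/2}G'$, with $G'$ an independent standard Gaussian. The exponential martingale shows that the sum has the characteristic function of $\sigma G$. (This device is due to Maurey; see Eldan and Lehec 2014.) Jensen's inequality now gives
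$$\mathbb Ef(X+\Lambda^{3/2}G)\le\mathbb Ef\big(\sqrt{1+2\gamma}\,G'+\Lambda^{3/2}G\big)+p,$$
with $p$ negligible. The same holds for every translate of $f$.

Adding $\Lambda^{3/2}G$ to $\sum_iZ_i$ can only increase the expectation of $f$. Replace the $Z_i$ one at a time, and use $\Lambda^3\le\gamma k$. $\square$

The next lemma shows that a wide set of coefficient vectors can be fitted to a sample.

**Lemma 9.** *Let $U$ lie in a ball of radius $R$ about $a_0$, where $\mu(r_{a_0}>R\Lambda^2)$ is negligible. Let $\xi_1,\ldots,\xi_m$, with $m\le N$, be independent with laws bounded by $2\mu$, and set*
$$q=\sum_{i=1}^m\sup_{a\in U}\mathbb E\langle\xi_i,a\rangle_+^2.$$
*If $w(U)>R\Lambda^4$ and $q<(1-10\gamma)w(U)^2$, then w.h.p. some point of $\operatorname{conv}U$ satisfies all $m$ observations.*

*Proof.* We may assume that $U$ is finite and $R=1$. Put $w=w(U)\le\sqrt{d+1}$ and $\kappa=\gamma w$. For a nonempty compact convex set $K\subseteq\operatorname{conv}U$, define
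$$\Phi(y)=\max_{a\in K}\Big\{\langle y,a-a_0\rangle-\frac\kappa2|a-a_0|^2\Big\},\qquad \mathcal W(K)=\mathbb E\Phi(G).$$
The maximizer is $a_0+\nabla\Phi(y)$, and $|\nabla\Phi|\le1$. The gradient is $1/\kappa$-Lipschitz, so the Hessian exists almost everywhere and lies between $0$ and $I/\kappa$. Also, $\mathcal W(K)\le w$ and $\mathcal W(\operatorname{conv}U)\ge(1-\gamma/2)w$.

We estimate the loss in $\mathcal W$ caused by one observation $\xi\sim\mu$, assuming that $\mathcal W=\mathcal W(K)\ge\gamma w$. Let
$$r(\lambda)=\langle\xi,a_0+\nabla\Phi(G-\lambda\xi)\rangle.$$
This function is Lipschitz and nonincreasing. By (F1) and the hypothesis on $a_0$, we have $r(0)\le2\Lambda^2$ w.h.p.

*Step 1: the slope of $r$.* Fix $0<\lambda\le\Lambda^{-3/2}$. Let $Y=G-\lambda\xi$ and $H=\nabla^2\Phi(Y)$, so that $r'(\lambda)=-\xi^\top H\xi$ almost surely. We claim that w.h.p.
$$r(\lambda)>0\quad\Longrightarrow\quad\xi^\top H\xi\ge(1-4\gamma)\mathcal W.\tag{4}$$

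Let $s=\gamma\kappa$. For fixed $\xi$, the map $g\mapsto g-s\nabla\Phi(g-\lambda\xi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\exp\Big(s\langle G,\nabla\Phi(Y)\rangle-\frac{s^2}2|\nabla\Phi(Y)|^2\Big)\det(I-sH)\Big]=1.$$
Since $\det(I-sH)\ge\exp(-s\operatorname{tr}H/(1-\gamma))$, Markov's inequality shows that w.h.p.
$$\operatorname{tr}H\ge(1-\gamma)\big(\langle G,\nabla\Phi(Y)\rangle-s/2-\Lambda^2/s\big).$$
Comparing the maximizers at $Y$ and at $G$ in the problem defining $\Phi(Y)$ gives
$$\langle G,\nabla\Phi(Y)\rangle\ge\Phi(G)-\lambda\big(r(0)-r(\lambda)\big).$$
Moreover $s\le\gamma\mathcal W$, and $\Phi(G)\ge\mathcal W-\Lambda$ w.h.p. So w.h.p., $r(\lambda)>0$ implies $\operatorname{tr}H\ge(1-2\gamma)\mathcal W$.

Now condition on $Y$, which fixes $H$. The first block of $-\lambda Y$ has the same joint law with $X$ as $\theta_{\lambda^2}$, and the last coordinate is independent of both. By Lemma 7, w.h.p. the conditional covariance of $X$ is within $\gamma$ of $I$. In that case
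$$\mathbb E[\xi^\top H\xi\mid Y]\ge(1-\gamma)(\operatorname{tr}H-1/\kappa).$$
The function $\xi\mapsto|H^{1/2}\xi|$ is $\kappa^{-1/2}$-Lipschitz. By (F2), applied conditionally, it is w.h.p. within $2\Lambda^2\kappa^{-1/2}\le2\gamma^{-1/2}$ of its conditional $L^2$ norm. Since $\mathcal W\ge\gamma\Lambda^4$, this proves (4).

*Step 2: one constraint.* By Fubini's theorem and Markov's inequality, w.h.p. the values $\lambda\in(0,\Lambda^{-3/2}]$ at which (4) fails have measure at most a negligible number $p$. On this interval, as long as $r(\lambda)>0$,
$$r(\lambda)\le r(0)-(1-4\gamma)\mathcal W(\lambda-p).$$
Because $\mathcal W\Lambda^{-3/2}\ge\gamma\Lambda^{5/2}$ and $r(0)\le2\Lambda^2$, there is a first $\lambda^*\in[0,\Lambda^{-3/2}]$ with $r(\lambda^*)\le0$. The maximizer at $G-\lambda^*\xi$ then lies in $K'=\{a\in K\mid\langle\xi,a\rangle\le0\}$.

The function $\Phi(G-\lambda\xi)-\lambda\langle\xi,a_0\rangle$ has derivative $-r(\lambda)$, and $\lambda^*r(\lambda^*)=0$. So this maximizer has, in the problem at $G$, the objective value
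$$\Phi(G)-\int_0^{\lambda^*}r(\lambda)\,d\lambda\ \ge\ \Phi(G)-\frac{r(0)_+^2}{2(1-4\gamma)\mathcal W}-2\Lambda^2p.$$

For $\xi$ outside a negligible set, this holds for all $G$ outside a negligible set. Then $K'$ is nonempty, and for the exceptional $G$ the loss is at most $2|G|+\kappa$. Average over $G$ and use $u^2\ge\mathcal W^2-2\mathcal W(\mathcal W-u)$. We find that w.h.p. over $\xi$, $\mathcal W(K')>0$ and
$$\mathcal W(K')^2\ge\mathcal W^2-\frac{Z}{1-4\gamma}-p',\qquad Z=\mathbb E_G\min\{r(0)_+,2\Lambda^2\}^2,\tag{5}$$
with $p'$ negligible. The same holds if the law of $\xi$ is merely bounded by $2\mu$.

*Step 3: all constraints.* Impose the observations in turn, stopping if $\mathcal W$ falls below $\gamma w$ or if Step 2 fails. The variables $Z_i$ in (5) lie in $[0,4\Lambda^4]$. By convexity, their conditional means sum to at most $q$. The Chernoff bound for adapted sequences gives $\sum_iZ_i\le(1+\gamma)q+\Lambda^6$ w.h.p. Hence, w.h.p., after every step
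$$\mathcal W^2\ge(1-\gamma)w^2-\frac{(1+\gamma)q+\Lambda^6}{1-4\gamma}-Np'\ge3\gamma w^2.$$
So the process never stops, and the final set is nonempty. $\square$

Call $a$ *calibrated* if $V(a)>0$ and $\mu(r_a>1)=V(a)/2$. If $V(a)>0$ and $r_a$ is not constant, then a positive multiple of $a$ is calibrated. For calibrated $a$, log-concavity of the survival function gives
$$\mu(r_a>t)\le2V(a)2^{-t}\quad(t\in\mathbb R),\qquad\mu(0<r_a\le t)\le V(a)\,t\quad(0\le t\le1).\tag{6}$$
The last lemma is a rough converse of Lemma 9 that needs no convexity. We write $\mathbb B(a,R)$ for a closed ball.

**Lemma 10.** *There is $\zeta=\zeta(\gamma)>0$ with the following property. Let $\Lambda^{10}/N\le v\le1$, and let $\Omega$ be a halfspace. Let $U$ be a set of calibrated vectors with $V(a)\le v$ and $\mu(B(a)\cap\Omega)\ge\gamma v$. Suppose that*
$$w\big(U\cap\mathbb B(a,R)\big)\le\zeta\sqrt{Nv}+R\Lambda^4\qquad\text{for all }a\in U,\ R\ge1.\tag{7}$$
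*Draw at least $N/4$ independent observations from $\mu(\cdot\mid\Omega)$. Then w.h.p. no point of $U$ satisfies them all.*

*Proof.* Say that $a$ *survives* if $\langle\xi_i,a\rangle<\gamma/4$ for all $i$. This condition is open, so it suffices to bound the probability of a survivor uniformly over finite $U$. Let $s=Nv$, and let $\rho\le1/2$ be a constant to be chosen in terms of $\gamma$.

By (3), every $a\in U$ has $|a|\le CN^{3/2}$. Apply Sudakov's inequality and (7), halving the radius until it equals one and then passing to radius $\rho$. This covers $U$ by at most
$$\exp\big(C(\zeta^2s+\Lambda^9)/\rho^2\big)\tag{8}$$
cells. Each cell lies in a ball of radius $\rho$ and has width at most $\zeta\sqrt s+\Lambda^4$. Fix a cell in which survival is possible. Let $\pi$ be the law of its first survivor, given that it has one.

*Step 1: a stable mean.* We condition $\pi$ so that further conditioning barely moves its mean. The idea is akin to the measure decompositions of Eldan (2018).

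Let $R_k\le\rho$ be the least radius of a ball with $\pi$-mass at least $e^{-3k\Lambda}$. For some integer $0\le k\le\Lambda^4$, we have $R_k^2-R_{k+1}^2\le\rho^2\Lambda^{-4}$. Let $\pi'$ be $\pi$ conditioned on such a ball $\mathbb B(o,R_k)$.

Suppose that an event of $\pi'$-probability at least $e^{-2\Lambda}$ has conditional mean $o+u$, with $|u|>2\rho\Lambda^{-2}$. On that event, the mean of $|a-o-u|^2$ is at most $R_k^2-|u|^2$. By Markov's inequality, a fraction at least $|u|^2/(2R_k^2)\ge e^{-\Lambda}$ of the event satisfies $|a-o-u|^2\le R_k^2-|u|^2/2$. This contradicts the choice of $k$. Hence all such conditional means are within $4\rho\Lambda^{-2}$ of the mean $\bar a$ of $\pi'$.

*Step 2: a common bad event.* For integers $1\le j\le2\Lambda$, let
$$g_j(\xi)=\max\big\{\langle\xi,\mathbb E_{\pi'}[a\mid E]-\bar a\rangle\ \big|\ \pi'(E)\ge e^{-j}\big\}.$$
This function is $4\rho\Lambda^{-2}$-Lipschitz. By Jensen's inequality,
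$$e^{g_j(\xi)/(C\rho)}\le e^j\,\mathbb E_{\pi'}e^{\langle\xi,a-\bar a\rangle/(C\rho)},$$
so (F1) gives $\mathbb Eg_j\le C\rho j$. By (F2), w.h.p. $g_j(\xi)\le C_1\rho j$ for all $j$, with $C_1$ absolute. For such $\xi$ and every $t>0$,
$$\pi'\big(\langle\xi,a-\bar a\rangle>t\big)\le e^{1-t/(C_1\rho)}+e^{1-2\Lambda}.\tag{9}$$

Let $\psi(t)=e^t$ for $t\le0$, and $\psi(t)=1+t$ otherwise. By (6), $\mathbb E\psi(r_a)\le10v$ on $U$. Since $\psi$ is convex, $\mathbb E\psi(r_{\bar a})\le10v$. Apply (9) with $t=\gamma/2-r_{\bar a}$. For small $\rho$, and with $p$ negligible,
$$\mathbb E_{\pi'}\,\mu(r_a>\gamma/2,\ r_{\bar a}\le0)\le10v\,e^{1-\gamma/(2C_1\rho)}+e^{1-2\Lambda}+p\le\gamma v/8.$$
On the other hand, (6) gives $\mu(\Omega\cap\{r_a>\gamma/2\})\ge\gamma v/2$ on $U$.

Put $\Omega'=\Omega\cap B(\bar a)$. By Markov's inequality, the cell has a subset $U'$ with $\pi'(U')\ge1/2$ on which
$$\mu(\Omega'\cap\{r_a>\gamma/2\})\ge\gamma v/4.$$
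In particular, $\gamma v/4\le\mu(\Omega')\le10v$ and $\pi(U')\ge\frac12e^{-3\Lambda^5}$.

*Step 3: a uniform deviation bound.* Except with probability $e^{-c\gamma s}$, at least $\ell=\lceil\gamma s/32\rceil$ observations fall in $\Omega'$. Given this, the first $\ell$ of them are i.i.d. from the log-concave law $\nu=\mu(\cdot\mid\Omega')$. Let $\phi(t)=\min\{(t-\gamma/4)_+,\gamma/4\}$. A survivor in $U'$ forces
$$\Delta:=\max_{a\in U'}\Big\{\mathbb E_\nu\phi(r_a)-\frac1\ell\sum_{i=1}^\ell\phi(\langle\xi_i,a\rangle)\Big\}\ge\frac{\gamma^2}{160}.$$

Let $f(y)$ be the maximum of $|\langle y,a-\bar a\rangle|$ over the cell. It is a 1-Lipschitz seminorm, and $\mathbb Ef(G)$ is at most twice the width of the cell. With independent signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\Delta\le\frac2\ell\,\mathbb Ef\Big(\sum_i\varepsilon_i\xi_i\Big)\le\frac{2|\mathbb E_\nu\xi|}{\sqrt\ell}+\frac4\ell\,\mathbb Ef\Big(\sum_i(\xi_i-\mathbb E_\nu\xi)\Big).$$
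By Lemmas 6 and 8, this is at most $C(\zeta\sqrt s+\Lambda^4)/\sqrt\ell$, which is below $\gamma^2/320$ for small $\zeta$. The bounded differences inequality then shows that $U'$ contains a survivor with probability at most $2e^{-c\gamma^3s}$.

Dividing by $\pi(U')$, the cell contains a survivor with probability at most $4e^{3\Lambda^5-c\gamma^3s}$. Multiply by (8). For small $\zeta$ the result is negligible, because $s\ge\Lambda^{10}$. $\square$

## Proof of Proposition 4

*Proof.* For $I\subseteq[N]=\{1,\ldots,N\}$, let $x_I$, $a_I$ and $z_I$ be the solution, its coefficient vector and its cost under the constraints in $I$. Set $z_I=\infty$ if these constraints are infeasible. Let $I_0$ be either $[N]$ or $[N]\setminus J$, and put $n_0=|I_0|$.

*Step 1: conditioning on the active constraints.* This step uses the method of Garatti and Campi (2022). Inactive constraints can be dropped from a convex program. Therefore $I$ is the active set of $x_{I_0}$ exactly when all constraints in $I$ are active at $x_I$, and all observations in $I_0\setminus I$ lie in $\Omega=\{r_{a_I}<0\}$. Given the active set and its observations, the other observations in $I_0$ are thus i.i.d. from $\mu(\cdot\mid\Omega)$.

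Let $E_k$ be the event that all $k$ constraints are active at $x_{[k]}$ and $0<V(a_{[k]})\le1/4$. The probability that $x_{I_0}$ has $k$ active constraints and risk in $(0,1/4]$ is
$$\binom{n_0}k\,\mathbb E\big[(1-V(a_{[k]}))^{n_0-k};E_k\big].$$
The same expression with $2n_0$ in place of $n_0$ is also a probability. Comparing the two bounds the display by $2^{-k}(4/3)^{n_0}$. The sum over $k\ge n_0/2$ is negligible, since we may assume $N\ge\Lambda^{10}$. So w.h.p., if $0<V(a_{I_0})\le1/4$, at least $N/4$ indices lie outside both $J$ and the active set.

*Step 2: a different bad event leaves room to lower the cost.* Define
$$g(z)=\mathbb P\big(z_{[N]}<z\mid\xi_j,\ j\notin J\big).$$
Fix $v\in[\Lambda^{10}/N,1]$. We claim that, for some negligible $p$, the following holds w.h.p. for all $z\ge z_{I_0}$. Suppose that $0<V(a_{I_0})\le\min\{v,1/4\}$, and that some $x$ satisfies the constraints outside $J$ and has
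$$h(x)\le z,\qquad V(a(x))\le v,\qquad\mu\big(B(a(x))\setminus B(a_{I_0})\big)\ge\gamma v.\tag{10}$$
Then $g(z)\ge1-p$.

To prove this, condition on the active set $I$ of $x_{I_0}$ and on its observations. Let $U_z$ consist of the calibrated positive multiples of $a(x)$, over all $x$ that obey (10) and the constraints in $I\setminus J$. An $x$ as in the claim yields a point of $U_z$ that satisfies the observations outside $I\cup J$. If $U_z$ obeys (7), Lemma 10 shows that this has negligible probability.

Otherwise, some set $U=U_z\cap\mathbb B(a_1,R)$, with $a_1\in U_z$ and $R\ge1$, has width greater than $\zeta\sqrt{Nv}+R\Lambda^4$. Let $\chi\le1/2$. Choose a positive multiple $u$ of $a_{I_0}$ such that $\mu(-1<r_u<0)=\chi v$, and put $\theta=\log_2(1/\chi)$. For $a\in U$, on $\Omega$ we have
$$(r_a+\theta r_u)_+\le(r_a)_+\mathbf 1\{-1<r_u<0\}+(r_a-\theta)_+.$$
By (6) and Cauchy–Schwarz,
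$$\mathbb E\big[(r_{a+\theta u})_+^2\mid\Omega\big]\le C\sqrt\chi\,v\le\zeta^2v/4$$
for small $\chi$.

Next, $\mu(r_u>-1)\ge(1+\chi)V(u)$, so log-concavity gives $\mu(r_u>t)\le v(1+\chi)^{-t}$ for $t\ge0$. Together with (6), this shows that $\mu(r_{a+\theta u}>\Lambda^2)$ is negligible and that $\mathbb E(r_{a+\theta u})_+^2\le C_\chi v$. Choose $\iota\le1/4$ with $\iota C_\chi\le\zeta^2/4$.

Apply Lemma 9 to $U+\theta u$, using the observations outside $I\cup J$ and $|J|$ fresh observations from $\mu$. Here $q\le\zeta^2Nv/2$, so w.h.p. a point of $\operatorname{conv}U+\theta u$ satisfies them all.

That point is a positive multiple of $a(\bar x)$, where $\bar x$ is a proper convex combination of $x_{I_0}$ and other points obeying (10) and the constraints in $I\setminus J$. Hence $\bar x$ also satisfies the constraints in $I\setminus J$, and $h(\bar x)<z$ by strict convexity. The conditional probability, over the fresh observations, that such a point exists is at most $g(z)$. Markov's inequality therefore gives $g(z)\ge1-p$ w.h.p. Both $U_z$ and $g(z)$ increase with $z$, so (F3) proves the claim.

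*Step 3: conclusion.* The definition of $g$ implies $\mathbb P(g(z_{[N]})\ge1-p)\le p$. So w.h.p., for both choices of $I_0$ and all dyadic $v\in[\Lambda^{10}/N,1]$, the hypotheses of the claim fail at $z=z_{[N]}$.

The two solutions in the proposition have cost at most $z_{[N]}$ and satisfy the constraints outside $J$. Choose a dyadic $v$ with $v/2<\max\{V(a),V(a')\}\le v$. Taking $I_0=[N]$ gives $\mu(B(a')\setminus B(a))<\gamma v$. It follows that $v\le\frac52V(a)$ and $V(a')\le1/4$.

Also $V(a')>0$, since otherwise $a=a'$ almost surely. So we may take $I_0=[N]\setminus J$, which gives $\mu(B(a)\setminus B(a'))<\gamma v$. The symmetric difference thus has measure at most $5\gamma V(a)\le7\gamma V(a')$. $\square$

## Proof of Proposition 5

*Proof.* The case $a^*=0$ is trivial. Otherwise, write
$$v=V(a_0),\qquad r_0=r_{a_0},\qquad y=r_{a^*},\qquad\nu=\mu(\cdot\mid B(a_0)).$$
Rescale $a_0$ and $a^*$ so that $\mathbb E_\nu r_0^2=\mathbb E_\nu y^2=1$.

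*Step 1: close bad events have close residuals.* Since $v<1/e$, we have $\mathbb Er_0<0$. So there is $t_0>0$ such that $r_0$ has mean zero under $\nu^+=\mu(\cdot\mid r_0>-t_0)$. By (F1), $\nu\le e\nu^+$. Moreover $\mathbb E_{\nu^+}|r_0|=2\mathbb E_{\nu^+}(r_0)_+\le2$, so $\sigma_0=\|r_0\|_{L^2(\nu^+)}\le C$.

Suppose $\mu(B(a)\triangle B(a_0))\le7\gamma v$. After positively rescaling $a$, we can write, under $\nu^+$,
$$r_0=\sigma_0Z_1,\qquad r_a=\sigma_0(\alpha_1Z_1+\alpha_2Z_2+\alpha_3),$$
where $|\alpha|=1$ and $(Z_1,Z_2)$ is isotropic and log-concave. If $r_a$ is an affine function of $r_0$, we take $Z_2$ to be an independent Gaussian and $\alpha_2=0$.

The two affine functions have different signs on a part of the disk of radius $1/9$ whose area is at least $c|\alpha-(1,0,0)|$. Their signs differ with $\nu^+$-probability at most $7\gamma$. By the density bound in (F1), $|\alpha-(1,0,0)|\le C\gamma$, and hence
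$$\|r_a-r_0\|_{L^2(\nu)}\le C\gamma.\tag{11}$$
Let $U_z$ be the set of $a\in F_z$ that obey (11) and $\mu(B(a)\triangle B(a_0))\le7\gamma v$. It suffices to treat these vectors.

*Step 2: the constant $e^2$.* Fix $a\in U_z$, and let $\nu_a=\mu(\cdot\mid B(a))$. This law is within total variation $14\gamma$ of $\nu$. By (F1), the remark after (3), and (11),
$$\|r_a-r_0\|_{L^2(\nu_a)}\le C\gamma,\qquad c\le\|y\|_{L^2(\nu_a)}\le C,\qquad c\le\mathbb E_{\nu_a}r_a\le C.$$
Since $(r_a)_+\le(r_0)_++|r_a-r_0|\mathbf 1_{B(a)}$, we also have $\mathbb E(r_a)_+^2\le(1+C\gamma)v$.

Let $\bar y=\mathbb E_{\nu_a}[r_ay]/\mathbb E_{\nu_a}r_a$. We claim that $\bar y\le-c\eta$. If $y$ is constant, then $\bar y=-1$. Otherwise, let $\sigma$ and $\bar F$ be the standard deviation and survival function of $y$ under $\nu_a$. The variable $-\log\bar F(y)$ is standard exponential, and $\log\bar F$ is concave. Jensen's inequality, Cauchy–Schwarz and (F1) give
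$$\log\bar F(\bar y)\ge\frac{\mathbb E_{\nu_a}[r_a\log\bar F(y)]}{\mathbb E_{\nu_a}r_a}\ge-\frac{\sqrt2\,\|r_a\|_{L^2(\nu_a)}}{\mathbb E_{\nu_a}r_a}\ge-2.$$
This is a weighted version of a standard proof of Grünbaum's inequality.

For small $\gamma$, we have $\bar F(0)\le V(a^*)/V(a)\le e^{-2}-c\eta$. The density of $y$ is at most $1/\sigma$, so $\bar y\le-c\eta\sigma$. The standard deviation of $r_a$ under $\nu_a$ is at most its mean, so $|\bar y-\mathbb E_{\nu_a}y|\le\sigma$. Thus
$$c\le\|y\|_{L^2(\nu_a)}\le2\sigma+|\bar y|\le C|\bar y|/\eta,$$
which proves the claim.

Next, $\mu(y>-2)\ge3v/4$ and $\mu(y>0)\le v/7$. By log-concavity, $\mu(y>t)\le v5^{-t/2}$ for $t\ge0$, so $\mathbb Ey_+^2\le Cv$. For $\theta>0$,
$$(r_a+\theta y)_+^2\le(r_a)_+^2+2\theta(r_a)_+y+\theta^2\big(y^2\mathbf 1_{B(a)}+y_+^2\big).$$
The right side has expectation at most $(1+C\gamma-c\eta\theta+C\theta^2)v$. Take $\theta$ to be a small absolute multiple of $\eta$. Then, for small $\gamma$ and an absolute $c_0\in(0,1)$,
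$$\mathbb E(r_{a+\theta a^*})_+^2\le(1-c_0\eta^2)v\qquad\text{for all }a\in U_z.\tag{12}$$
The tail bounds above and (F1) also show that $\mu(r_{a+\theta a^*}>\Lambda^2)$ is negligible.

*Step 3: the wide case.* Let $E$ be the span of the eigenvectors of $\mathbb E_\nu\xi\xi^\top$ with eigenvalues below $1/2$. By Lemma 6, $\dim E\le\Lambda^5$. For $a\in U_z$, (11) shows that the component of $a-a_0$ orthogonal to $E$ has norm at most one. By (11) and (3), $|a-a_0|\le CN^{3/2}$.

Partitioning according to the component in $E$ splits $U_z$ into at most $\exp(C\Lambda^6)$ pieces of diameter at most three. Let $w_z$ be the largest width of a piece. Suppose that
$$w_z^2>(1-c_0\eta^2/2)\,mv.\tag{13}$$
Since $mv\ge\iota\Lambda^{10}/4$, we have $w_z>3\Lambda^4$. By (12), for small $\gamma$, Lemma 9 applies to the widest piece translated by $\theta a^*$. So w.h.p. some $\hat a+\theta a^*$ with $\hat a\in F_z$ satisfies the observations.

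*Step 4: the narrow case.* Suppose that (13) fails. We show that w.h.p. no point of $U_z$ satisfies the observations.

Use quantiles of $r_0$ to cut $B(a_0)$ into $\ell=\lceil1/\gamma\rceil$ slabs of equal probability. Let $\varphi_j\ge0$ be the lower endpoint of $r_0$ on slab $j$. The top slab contributes at most $C\sqrt\gamma$ to $\mathbb E_\nu r_0^2$, so
$$1-C\sqrt\gamma\le\frac1\ell\sum_j\varphi_j^2\le1.$$
Let $e_j$ and $\Sigma_j$ be the mean and covariance of $\xi$ on slab $j$. W.h.p., each slab receives at least $k=\lfloor(1-\gamma)mv/\ell\rfloor$ observations. Let $\xi_{j1},\ldots,\xi_{jk}$ be the first $k$ in slab $j$, extending the sample if necessary. These vectors are independent and log-concave. Put
$$Z=\sum_{j,i}\varphi_j(e_j-\xi_{ji}),\qquad f(u)=\sup_{a\in U_z}\langle u,a-a_0\rangle.$$
If $a\in U_z$ satisfies these observations, then $\langle\xi_{ji},a-a_0\rangle\le-\varphi_j$. By (11) and Cauchy–Schwarz, $\sum_j\varphi_j|\langle e_j,a-a_0\rangle|\le C\gamma\ell$. Therefore
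$$f(Z)\ge(1-C\sqrt\gamma)\,mv.\tag{14}$$

We now bound $f(Z)$ from above. The vector $Z$ is log-concave with covariance $k\ell\,\bar\Sigma$, where $\bar\Sigma=\ell^{-1}\sum_j\varphi_j^2\Sigma_j$. Since $\varphi_j^2\le\ell$, (11) gives $|\bar\Sigma^{1/2}(a-a_0)|\le1$ on $U_z$. By (F2), followed by Lemma 8 applied to one slab at a time, w.h.p.
$$f(Z)\le\sqrt{(1+3\gamma)mv}\;\mathbb Ef(\bar\Sigma^{1/2}G)+\ell+\Lambda^2\sqrt{mv}.$$
By Lemma 6, $\bar\Sigma\preceq(1+\gamma)I+S'$ with $\operatorname{tr}S'\le\Lambda^5$. The expected supremum over one piece is thus at most $\sqrt{1+\gamma}\,w_z+3\Lambda^{5/2}$. By Gaussian concentration, maximizing over the pieces adds at most $C\Lambda^3$. Hence, w.h.p.,
$$f(Z)\le(1+C\gamma)\sqrt{1-c_0\eta^2/2}\;mv+C\Lambda^3\sqrt{mv}.$$
This contradicts (14) when $\gamma$ is a sufficiently small absolute multiple of $\eta^4$ and $\Lambda$ is large. This choice of $\gamma$ does not depend on $\iota$.

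For each $z$, either Step 3 or Step 4 applies. The events concerned increase with $z$, so (F3) completes the proof. $\square$

## Proof of Theorem 1

*Proof.* Take $\Lambda=C'_\eta\log(2dM/\beta)$, with $C'_\eta$ large, and $L=2\Lambda^{10}$. We may assume $N_t\ge L$ for all $t$, since otherwise (1) is impossible. Fix a plan $x^*$ with $V_t(x^*)\le\epsilon_t$ for all $t$. We show that
$$\mathbb P\big(\text{(1) holds and }h(x^*)<\tilde z\big)\le\beta.\tag{15}$$
The theorem then follows by letting $h(x^*)$ decrease to $z^*(\epsilon)$.

Assume first that $h$ is strongly convex. Split the observations of each period $t$ into groups of sizes between $\iota N_t/4$ and $\iota N_t$. Consider a group $J$ in period $t$. Condition on the other periods, and absorb their sampled constraints and the deterministic constraints into $h$.

Let $a'$ be the coefficient vector of the solution without $J$. By Proposition 4, w.h.p., if (1) holds then $\mu(B(a(\tilde x))\triangle B(a'))\le7\gamma V(a')$ and
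$$\frac14\ge V(a')\ge\frac{V_t(\tilde x)}{1+7\gamma}\ge\max\Big\{(e^2+\eta/2)\epsilon_t,\ \frac{\Lambda^{10}}{N_t}\Big\}.$$

Now condition on all observations outside $J$, which fixes $a'$. Let $F_z$ consist of the positive multiples of $a(x)$, over plans $x$ of cost at most $z$ that satisfy all sampled constraints outside $J$. Apply Proposition 5 with $a_0=a'$ and $a^*=a(x^*)$, and evaluate its conclusion at $z=\tilde z$. W.h.p., if (1) holds, there are a plan $x^J$ and a number $c_J>0$ such that $h(x^J)\le\tilde z$, the plan $x^J$ satisfies every sampled constraint outside $J$, and
$$f_t(x_t^*,\tilde\delta_t^j)+c_Jf_t(x_t^J,\tilde\delta_t^j)\le0,\qquad j\in J.$$

There are at most $M$ groups, so this holds for all of them with probability at least $1-\beta$. Consider the plan
$$\bar x=\frac{x^*+\sum_Jc_Jx^J}{1+\sum_Jc_J}.$$
Each sampled constraint is affine and belongs to exactly one group. Hence $\bar x$ satisfies them all. If $h(x^*)<\tilde z$, then $h(\bar x)<\tilde z$, which is impossible. This proves (15) for strongly convex costs.

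For general $h$, apply this result to $h(x)+|x|^2/k$. Whenever $\tilde x$ exists, the regularized solutions have norm at most $|\tilde x|$ and all their limit points are optimal, so they converge to $\tilde x$. The function $V_t$ is continuous wherever the coefficient vector is nonzero, and the inequalities in (15) are strict. The event in (15) therefore implies the corresponding regularized event for all large $k$. Fatou's lemma completes the proof. $\square$

## Proof of Corollary 2

*Proof.* Apply Theorem 1, with $\beta/(M+1)^T$ in place of $\beta$, to every vector with $\epsilon_t\in\{0,1/N_t,\ldots,1\}$. This multiplies $L$ by at most $(2T)^{10}$.

Given a plan $x$ with $h(x)<\tilde z$, round each $V_t(x)$ up to the grid to obtain $\epsilon$. Then $z^*(\epsilon)<\tilde z$, so (1) fails in some period. The rounding adds at most $(e^2+1)/N_t$ to the bound, which we absorb into $C_\eta$. For $T=1$, taking the infimum over $x$ gives (2). $\square$

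## Proof of Theorem 3

*Proof.* The decision is $(u,b)\in\mathbb R\times\mathbb R^{N^2}$. Let $\tilde\delta=(Y,G)$, where $Y$ is standard exponential and $G$ is an independent standard Gaussian vector. Set
$$f=Y-u+\langle G,b\rangle,\qquad h=u+\sqrt{2N/v}\,|b|.$$
The matrix whose rows are the $N$ observations of $G$ has all its singular values equal to $N(1+o(1))$ in probability. For given $u$, the least norm of a feasible $b$ is therefore
$$\frac{1+o(1)}N\Big(\sum_{j=1}^N(Y_j-u)_+^2\Big)^{1/2}.$$
For $u\ge0$, we have $\mathbb E(Y-u)_+^2=2e^{-u}$. So the cost, minimized over $b$, is a convex function of $u$ that converges in probability to $u+2\sqrt{e^{-u}/v}$ at each $u\ge0$. The limit has the unique minimizer $u_0=\log(1/v)>0$, with value $u_0+2$.

By convexity, the optimal $u$ tends to $u_0$, and $\tilde z$ tends to $u_0+2$. The optimal $|b|$ tends to zero, so $V(\tilde x)\to\mathbb P(Y>u_0)=v$.

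For every $\tau\in(0,1)$, the plan $(u_0+2-\tau,0)$ is cheaper than $\tilde x$ with probability tending to one. Its risk is $e^{-2+\tau}v$, which gives the bound on $\epsilon^*(\tilde z)$. Finally, $L/N\to0$ because $d=N^2+1$, so (2) fails with any factor below $e^2$. $\square$
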